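# Convergence Rates for Regularized Solutions: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u_{n\alpha}\in W$ be the regularized solution of a first-kind integral equation $\mathscr Ku=f$, computed from $n$ values of $f$ with uncorrelated errors. Assuming power-law decay of the eigenvalues and a quadrature bound for the data points, Lukas (1988) stated upper and lower estimates of the expected squared error in a scale of Hilbert norms, for $\alpha\to0$ sufficiently slowly. We obtain these estimates by applying Bessel's inequality to the normal equations, and we weaken the restriction on $\alpha$. There is one exception, which concerns one term of the lower estimate, weak norms, and certain $f$ outside $\mathscr K(W)$. An example shows that in this case the original statement is false in general.

**1. Introduction.** Suppose that the equation

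$$\mathscr Ku(x)=\int_0^1K(x,t)u(t)\,dt=f(x),\qquad 0\le x\le1,$$

is to be solved from observations $d_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, at deterministic points $x_i$, which may depend on $n$. Let $W$ be a real Hilbert space on which each functional $u\mapsto\mathscr Ku(x)$ is bounded, with representer $\eta_x$. For $\alpha>0$, the regularized solution $u_{n\alpha}$ is the minimizer over $W$ of

$$\frac1n\sum_{i=1}^n(\mathscr Ku(x_i)-d_i)^2+\alpha\|u\|_W^2.\tag{1.1}$$

The setting is that of Lukas [6]. The kernel $Q(x,y)=(\eta_x,\eta_y)_W$ is taken to be continuous. Its integral operator $\mathscr Q$ on $L^2[0,1]$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with continuous orthonormal eigenfunctions $\phi_j$. Write $v_j=\int_0^1v\phi_j$. For $t\ge0$, let $H_t$ consist of those $v$ in the closed span of the $\phi_j$ for which

$$\|v\|_t^2=\sum_j\lambda_j^{-t}v_j^2<\infty .$$

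We use one standard fact [7]: with its elements taken continuous, $H_1$ equals $\mathscr K(W)$, and $\mathscr K$ maps the orthogonal complement of its null space isometrically onto $H_1$. Hence $g=\mathscr Ku_{n\alpha}$ is the minimizer over $H_1$ of

$$\frac1n\sum_{i=1}^n(g(x_i)-d_i)^2+\alpha\|g\|_1^2.\tag{1.2}$$

The space $W_\mu$ is obtained by completion under the norm $\|\mathscr Ku\|_\mu$, and $\mathscr K^\dagger f$ denotes the solution in $W_\mu$ for $f\in H_\mu$. The choice $\mu=1$ gives the norm of $W$. With $e=g-f$ and $m=Ee$, the quantity to be estimated is

$$\mathscr E_n=E\|u_{n\alpha}-\mathscr K^\dagger f\|_{W_\mu}^2=E\|e\|_\mu^2=\|m\|_\mu^2+E\|e-m\|_\mu^2,\tag{1.3}$$

the sum of the squared bias and the variance.

Our results are stated in Section 2. Section 3 contains a deterministic lemma which compares $e$ with an explicit diagonal expression. Setting $\varepsilon=0$ in it gives the bias (Section 4), and setting $f=0$ gives the variance (Section 5). The counterexample in Section 6 is not needed for the estimates.

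Rates for $\mu=1$ go back to Wahba [9]. Cox [1] and Lukas [6] independently treated scales of norms by comparing (1.1) with a continuous problem; see also Nychka and Cox [8]. Our subject is Theorem 2.1 of [6]. Its proof there inverts a discretized operator, sums a Neumann series, and then handles the variance by approximating the response to each single observation. None of these steps is needed below. We retain from [6] the identity behind (3.3), the quadrature estimate for $\phi_j^2$, and the elementary spectral bounds (4.1) and (5.1), all of which are proved again here.

Absorbing the sampling error in a norm that depends on $\alpha$ is a familiar device for random points; see Eggermont and LaRiccia [2] and Fischer and Steinwart [3]. For random points, [3] gives rates with $0\le\mu\le1$, and Li, Zhang and Lin [4], [5] give lower and two-sided estimates with $\mu=0$. These results rest on concentration inequalities and different hypotheses, and do not contain the theorem considered here.

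**2. Main Results.** For functions or vectors with values at the points $x_i$, and for functions respectively, put

$$[v,w]=\frac1n\sum_{i=1}^nv(x_i)w(x_i),\qquad D(v,w)=\int_0^1vw-[v,w].$$

The following assumptions are those of [6].

*Assumptions.* 2.1. $E\varepsilon_i=0$ and $E\varepsilon_i\varepsilon_k=\sigma^2\delta_{ik}$.

2.2. For some $p>1/2$ and $a_1,a_2>0$, we have $a_1j^{-2p}\le\lambda_j\le a_2j^{-2p}$ for all $j\ge1$.

2.3. For some $\nu$ with $0<\nu<1-1/(4p)$ and some sequence $k_n\to0$,

$$|D(v,w)|\le k_n\|v\|_\nu\|w\|_\nu,\qquad v,w\in H_1.$$

By Assumption 2.3, $v(x_i)^2\le n(\|v\|_0^2+k_n\|v\|_\nu^2)$. Evaluation at $x_i$, and with it Assumption 2.3, therefore extends by continuity to $H_\nu$. This is the meaning of $f(x_i)$ for $f\in H_\nu$, as it is implicitly in [6]. It is the ordinary value whenever $H_\nu$ is continuously imbedded in $C[0,1]$.

We write $A\lesssim B$ if $A\le CB$ for all sufficiently large $n$, and $A\approx B$ if also $B\lesssim A$. The constant $C$ depends only on $a_1,a_2,p,\mu,\nu,s$. How large $n$ must be may depend on $f$, $\sigma$ and the sequences involved. Let

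$$V_n=\frac{\sigma^2}{n}\,\alpha^{-\mu-1/(2p)}.$$

**THEOREM 2.1.** *Let Assumptions 2.1–2.3 hold, let $0\le\mu<2-\nu-1/(2p)$, and let $f\in H_s$ with $s\ge\max\{\mu,\nu\}$. Let $\alpha=\alpha(n)\to0$ with*

$$k_n\alpha^{-\nu}\to0\qquad\text{and, if }\mu>\nu\text{ and }s>\nu+2,\qquad k_n\alpha^{-(\mu+\nu)/2}\to0.\tag{2.1}$$

(a) *If $s\ge\mu+2$, then $\mathscr E_n\approx\alpha^2\|f\|_{\mu+2}^2+V_n$.*

(b) *If $s\le\mu+2$, then $V_n\lesssim\mathscr E_n\lesssim\alpha^{s-\mu}\|f\|_s^2+V_n$.*

(c) *The lower bound*

$$\alpha^2\|f\|_\mu^2+V_n\lesssim\mathscr E_n\tag{2.2}$$

*holds in each of the following cases:*

- (i) $\mu\ge\nu$;
- (ii) $s\ge1$;
- (iii) $\mu<\nu$, $s<1$ *and* $k_n^{(s-\mu)/(\nu-\mu)}=o(\alpha)$;
- (iv) $\sigma>0$ *and* $k_n=O(n^{-1/2})$.

*Proof.* Insert Theorems 4.1, 4.2 and 5.1 into (1.3). For (a), first replace $s$ by $\mu+2$, which preserves the hypotheses. In case (iv), note that $k_n^2\|f\|_\nu^2=O(1/n)=o(V_n)$. □

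Theorem 2.1 of [6] asserts (a), (b) and, for all $s\le\mu+2$, the bound (2.2). In place of (2.1) it requires the stronger condition

$$k_n\alpha^{-\nu-1/(4p)}\to0\qquad\text{and, if }\mu>\nu\text{ and }s>\nu+2,\qquad k_n\alpha^{-(\mu+\nu)/2-1/(4p)}\to0.\tag{2.3}$$

**COROLLARY 2.1.** *Under the hypotheses of Theorem 2.1 with (2.3) in place of (2.1), every assertion of [6, Theorem 2.1] holds, except possibly for the term $\alpha^2\|f\|_\mu^2$ in (2.2) when*

$$\mu<\nu\le s<s_0=\mu+\frac{\nu-\mu}{\nu+1/(4p)}.\tag{2.4}$$

*Proof.* Only $\mu<\nu$ and $s_0\le s<1$ needs comment. There $(s-\mu)/(\nu-\mu)\ge1/(\nu+1/(4p))$, so (2.3) implies (iii). □

By (ii), the exception never arises if $\mathscr Ku=f$ has a solution in $W$. By (iv), it never arises for noisy data at the equally spaced points treated in [6, Section 2], where $k_n=O(n^{-\gamma})$ with $\gamma>1/2$. It cannot, however, be removed.

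**THEOREM 2.2.** *Let $p=2$, $\nu=1/2$ and $\mu=0$, so that $s_0=4/5$. For every $s\in[1/2,4/5)$ there are an operator $\mathscr K$, points $x_i$, a sequence $\alpha\to0$ and a nonzero $f\in H_s$ such that Assumptions 2.2 and 2.3 and condition (2.3) hold, but*

$$\liminf_{n\to\infty}\alpha^{-2}\mathscr E_n=0$$

*for all errors satisfying Assumption 2.1, with any fixed $\sigma$.*

The proof is in Section 6. Thus the theorem of [6] is false as printed, and the threshold $s_0$ is exact for these $p,\nu,\mu$. We do not claim a counterexample for every choice of parameters in (2.4). The gap in [6] is that its Theorem 4.1 determines the squared bias only up to $o(\alpha^{s-\mu})$, which need not be small compared with $\alpha^2$. The rates obtained in [6, Corollary 2.1] by balancing the terms of the upper bound are unaffected, since they follow from (a) and (b).

**3. Estimate of the Discretization Error.** Put

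$$y_j=\frac{\alpha}{\lambda_j},\qquad |v|_t^2=\sum_jy_j^tv_j^2=\alpha^t\|v\|_t^2,\qquad\delta=k_n\alpha^{-\nu}.$$

In view of (2.1), we may assume from now on that $\alpha\le1$ and $\delta\le1/2$.

We need two inequalities. The first is

$$y^a\le(1+y)^2,\qquad y>0,\quad0\le a\le2.\tag{3.1}$$

For the second, let $v\in H_\nu$. The functional $D(v,\cdot)$ on $H_\nu$ has norm at most $k_n\|v\|_\nu$, and the functions $\lambda_j^{\nu/2}\phi_j$ are orthonormal in $H_\nu$. Bessel's inequality gives

$$\sum_j\lambda_j^\nu D(v,\phi_j)^2\le k_n^2\|v\|_\nu^2,\qquad\text{that is,}\qquad\sum_jy_j^{-\nu}D(v,\phi_j)^2\le\delta^2|v|_\nu^2.\tag{3.2}$$

(In [6, Lemma 4.2] the terms of this sum are bounded one at a time. That is the source of the factor $\alpha^{-1/(4p)}$ in (2.3).)

Differentiating (1.2) in the direction $\phi_j$ gives $[g-d,\phi_j]+y_jg_j=0$. Substitute $g=f+e$, $d=f+\varepsilon$ and $[e,\phi_j]=e_j-D(e,\phi_j)$ to obtain

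$$(1+y_j)e_j=[\varepsilon,\phi_j]-y_jf_j+D(e,\phi_j).\tag{3.3}$$

Let $z$ be the result of dropping the last term:

$$z_j=\frac{[\varepsilon,\phi_j]-y_jf_j}{1+y_j}.$$

**LEMMA 3.1.** *For every $f\in H_\nu$, every vector $\varepsilon$ and $0\le t\le2-\nu$,*

$$|e-z|_t\le2\delta|z|_\nu.$$

*Proof.* Since $g\in H_1\subset H_\nu$, the norm $|e|_\nu$ is finite. By (3.3), (3.1) and (3.2),

$$|e-z|_t^2=\sum_j\frac{y_j^{t+\nu}}{(1+y_j)^2}\,y_j^{-\nu}D(e,\phi_j)^2\le\delta^2|e|_\nu^2.$$

The choice $t=\nu$ is allowed because $\nu<1$. It gives $|e|_\nu\le|z|_\nu+\frac12|e|_\nu$, and so $|e|_\nu\le2|z|_\nu$. □

Finally, $e$ is linear in the pair $(f,\varepsilon)$, and $E\varepsilon=0$. Hence $m$ is the error belonging to $(f,0)$, and $e-m$ is the error belonging to $(0,\varepsilon)$.

**4. Estimates of the Bias.** When $\varepsilon=0$, we have $e=m$ and $z=b$, where $b_j=-y_jf_j/(1+y_j)$. From (3.1) with $a=t+2-r$,

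$$|b|_t\le|f|_r,\qquad t\le r\le t+2.\tag{4.1}$$

Lemma 3.1 therefore gives

$$|m-b|_t\le2\delta|f|_r,\qquad0\le t\le2-\nu,\quad\nu\le r\le\nu+2.\tag{4.2}$$

**THEOREM 4.1.** *Under the hypotheses of Theorem 2.1, if $s\le\mu+2$, then $\|m\|_\mu\lesssim\alpha^{(s-\mu)/2}\|f\|_s$. If $s=\mu+2$, then $\alpha^{-1}\|m\|_\mu\to\|f\|_{\mu+2}$.*

*Proof.* Let $r=\min\{s,\nu+2\}$. By (4.1) and (4.2),

$$\|b\|_\mu\le\alpha^{(s-\mu)/2}\|f\|_s,\qquad\|m-b\|_\mu\le2\delta\alpha^{(r-s)/2}\cdot\alpha^{(s-\mu)/2}\|f\|_r.$$

The factor $\delta\alpha^{(r-s)/2}$ tends to $0$ by (2.1). Indeed, it equals $\delta$ if $s\le\nu+2$. Otherwise $\mu>\nu$ and $r-s\ge\nu-\mu$, so it is at most $k_n\alpha^{-(\mu+\nu)/2}$. As $\|f\|_r\lesssim\|f\|_s$, the first claim follows.

If $s=\mu+2$, then $\|m-b\|_\mu=o(\alpha)$, while by dominated convergence

$$\alpha^{-2}\|b\|_\mu^2=\sum_j\frac{\lambda_j^{-\mu}f_j^2}{(\lambda_j+\alpha)^2}\to\|f\|_{\mu+2}^2.\qquad\square$$

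For the lower bound we read (3.3) backwards, as a formula for $f$ in terms of the bias.

**THEOREM 4.2.** *Under the hypotheses of Theorem 2.1, $\alpha\|f\|_\mu\lesssim\|m\|_\mu+k_n\|f\|_\nu$. In cases* (i), (ii) *and* (iii), *$\alpha\|f\|_\mu\lesssim\|m\|_\mu$.*

*Proof.* With $\varepsilon=0$, equation (3.3) says that $\alpha f_j=-(\lambda_j+\alpha)m_j+\lambda_jD(m,\phi_j)$. Take $\mu$-norms and use (3.2) and $\mu+\nu<2$ to get

$$\alpha\|f\|_\mu\le(\lambda_1+1)\|m\|_\mu+\lambda_1^{1-(\mu+\nu)/2}\,k_n\|m\|_\nu.\tag{4.3}$$

By (4.1) and (4.2) with $r=t$, we have $\|m\|_t\le2\|f\|_t$ for $\nu\le t\le\min\{s,1\}$. Taking $t=\nu$ proves the first claim. In case (i), $\|m\|_\nu\lesssim\|m\|_\mu$, and (4.3) gives the second.

Now let $\mu<\nu$, and put $t=\min\{s,1\}$ and $q=(t-\mu)/(\nu-\mu)\ge1$. Apply $X\le1+X^q$ to $X=k_n^2\lambda_j^{\mu-\nu}$, multiply by $\lambda_j^{-\mu}m_j^2$ and sum. This gives

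$$k_n\|m\|_\nu\le\|m\|_\mu+k_n^q\|m\|_t\le\|m\|_\mu+2k_n^q\|f\|_t.$$

In case (iii), $k_n^q=o(\alpha)$ by hypothesis. In case (ii), $q\ge1/\nu$, so $k_n^q\le\delta^{1/\nu}\alpha=o(\alpha)$. Thus, for $f\ne0$, the contribution of $k_n^q\|f\|_t$ is absorbed by the left side of (4.3). For $f=0$ there is nothing to prove. □

**5. Estimate of the Variance.** For $0\le t<2-1/(2p)$,

$$S(t)=\sum_j\frac{y_j^t}{(1+y_j)^2}\approx\alpha^{-1/(2p)}.\tag{5.1}$$

To see this, put $N=\alpha^{-1/(2p)}$, so that $y_j\approx(j/N)^{2p}$. The terms with $j\le N$ are at most $1$, by (3.1). Those with $j>N$ are $O((j/N)^{-2p(2-t)})$, and their sum is $O(N)$ because $2p(2-t)>1$. Those with $N\le j\le2N$ are bounded below by a positive constant.

**THEOREM 5.1.** *Under the hypotheses of Theorem 2.1,*

$$E\|e-m\|_\mu^2=(1+O(\delta))\,\frac{\sigma^2}{n}\,\alpha^{-\mu}S(\mu)\approx V_n.$$

*Proof.* We may take $f=0$, so that $m=0$ and $z_j=[\varepsilon,\phi_j]/(1+y_j)$. By Assumptions 2.1 and 2.3,

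$$E[\varepsilon,\phi_j]^2=\frac{\sigma^2}{n}[\phi_j,\phi_j],\qquad\big|[\phi_j,\phi_j]-1\big|\le\delta y_j^\nu.$$

Hence $E|z|_t^2$ differs from $(\sigma^2/n)S(t)$ by at most $\delta(\sigma^2/n)S(t+\nu)$. The hypotheses on $\mu$ and $\nu$ say precisely that $t+\nu<2-1/(2p)$ for $t=\mu$ and for $t=\nu$. For these two values, (5.1) gives

$$E|z|_t^2=(1+O(\delta))\frac{\sigma^2}{n}S(t)\approx\frac{\sigma^2}{n}\alpha^{-1/(2p)}.$$

By Minkowski's inequality and Lemma 3.1,

$$\Big|(E|e|_\mu^2)^{1/2}-(E|z|_\mu^2)^{1/2}\Big|\le2\delta\,(E|z|_\nu^2)^{1/2}.$$

So $E|e|_\mu^2=(1+O(\delta))(\sigma^2/n)S(\mu)$, and it remains to divide by $\alpha^\mu$. □

This completes the proof of Theorem 2.1.

**6. Failure of the Lower Estimate.** The idea behind Theorem 2.2 is to add to a smooth function a term which is small in $L^2$, but whose values at the points $x_i$ cancel the bias. The usual category argument then yields a single $f$ that works for infinitely many $n$.

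*Proof of Theorem 2.2.* Take $W=L^2[0,1]$ and $\mathscr K=(I-d^2/dx^2)^{-1}$ with periodic boundary conditions. Then $\mathscr Q=\mathscr K^2$ has trigonometric eigenfunctions and eigenvalues $(1+4\pi^2k^2)^{-2}$, $k\in\mathbb Z$. So $p=2$, the space $H_t$ is the periodic Sobolev space of order $2t$, and $\|v\|_{1/2}^2=\|v\|_0^2+\|v'\|_0^2$.

If $n=M^4$ for an integer $M$, let the $x_i$ be the points $1/M,2/M,\dots,1$, each taken $M^3$ times. For other $n$, put $M=n$ and take each of these points once. In both cases

$$|D(v,w)|\le\frac1M\int_0^1|(vw)'|\le\frac1M\|v\|_{1/2}\|w\|_{1/2},$$

so Assumption 2.3 holds with $\nu=1/2$ and $k_n=1/M$. Fix $\beta$ with $2s<\beta<8/5$, and let $\alpha=M^{-\beta}$. Then $k_n\alpha^{-5/8}\to0$, which is (2.3).

From now on let $n=M^4$. Since $\alpha^{-2}V_n=\sigma^2M^{9\beta/4-4}\to0$, Theorem 5.1 shows that the variance is $o(\alpha^2)$. Write $m_M(f)$ for the bias, which is a bounded linear map of $f\in H_s$ into $H_0$. The sets

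$$U_L=\{f\in H_s:\ \|m_M(f)\|_0<\alpha/L\ \text{ for some }M\ge L\},\qquad L=1,2,\dots,$$

are open. If they are dense, then by Baire's theorem their intersection contains some $f\ne0$, and this $f$ proves the theorem.

To prove density, fix $L$ and a trigonometric polynomial $F$, and let $G=\mathscr Q^{-1}F$. Choose an integer $J$ with $(2J)^{-1/2}\sup|G|<1/(2L)$, and put

$$\psi(x)=\frac1J\sum_{l=1}^J\cos(2\pi lMx),\qquad f=F+\alpha\psi G.$$

Then $\|\psi G\|_0<1/(2L)$. Also $\psi G$ is a trigonometric polynomial of degree $O(M)$, so $\|f-F\|_s=O(\alpha M^{2s})\to0$ as $M\to\infty$.

Since $\psi(x_i)=1$ for all $i$, the functions $f$ and $\tilde f=F+\alpha G$ give the same noise-free data, and hence the same minimizer $g$ of (1.2). Apply Lemma 3.1 to $\tilde f$ with $\varepsilon=0$. Here $\tilde f_j=(1+y_j)F_j$, so $z=-\alpha G$ and $e-z=g-F$. Therefore

$$\|g-F\|_0\le2\delta\alpha|G|_\nu=o(\alpha).$$

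It follows that

$$\|m_M(f)\|_0=\|g-f\|_0\le o(\alpha)+\frac{\alpha}{2L}<\frac\alpha L$$

for large $M$. Thus $F$ lies in the closure of $U_L$. As trigonometric polynomials are dense in $H_s$, so is $U_L$. □

The repetition of points is inessential. The bound $k_n=1/M$ persists if the copies of $l/M$ are moved within $[(l-1)/M,\,l/M]$, and for fixed $n$ and $f$ the error $\mathscr E_n$ depends continuously on the points. Sufficiently small displacements therefore give an example with distinct points.
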